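# A Capacity Criterion and a Sharp Lower Bound for Viscosity Explicit Midpoint Methods with Demiclosed Quasi-Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rarely the viscosity explicit midpoint method may use its midpoint step, for demiclosed quasi-nonexpansive mappings in Hadamard spaces and viscosity weights with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For each $1<L<\infty$, a capacity condition on the parameters gives strong convergence for all $L$-Lipschitz mappings of this kind. If $\{\alpha_n\}$ is nonincreasing, the condition is also necessary, as we show by an example in $\ell^2$. For $\alpha_n=1/(n+2)$, convergence on this class requires $(2\log L-o(1))N/\log N$ midpoint steps among the first $N$ iterations, and this bound is attained. Without a Lipschitz assumption we obtain a necessary and sufficient condition that needs no monotonicity. Under demiclosedness, this settles a problem of Preechasilp.

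*2020 Mathematics Subject Classification.* 47J25, 47H09, 53C23

*Keywords.* explicit midpoint rule, viscosity approximation, quasi-nonexpansive mapping, Hadamard space, lower bound

## 1. Introduction

The explicit midpoint rule for a differential equation evaluates the vector field twice in each step. The first evaluation predicts an intermediate point, and the second is made at that point. In fixed point iterations the extra evaluation has a different use: it damps oscillations. We ask how often it is needed.

Xu, Alghamdi and Shahzad [18] combined the implicit midpoint rule with Moudafi's viscosity method [10]. Marino, Scardamaglia and Zaccone [9] introduced an explicit version for quasi-nonexpansive mappings in Hilbert spaces. In 2020, Preechasilp [11] studied its Hadamard space form

$$
\begin{aligned}
y_{n+1}&=\gamma_nx_n\oplus(1-\gamma_n)Tx_n,\\
x_{n+1}&=\alpha_nf(x_n)\oplus(1-\alpha_n)T\big(\beta_nx_n\oplus(1-\beta_n)y_{n+1}\big),
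\end{aligned}
\tag{1}
$$

where $f$ is a contraction. Theorem 3.1 of [11] asserts strong convergence, for nonexpansive $T$ with a fixed point, under the conditions

$$
\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty,
\tag{2}
$$

$$
\limsup_{n\to\infty}\gamma_n(1-\gamma_n)(1-\beta_n)>0.
\tag{3}
$$

That paper leaves open the extension to discontinuous quasi-nonexpansive mappings.

With $\lambda_n=(1-\beta_n)(1-\gamma_n)$, the scheme (1) becomes

$$
z_n=(1-\lambda_n)x_n\oplus\lambda_nTx_n,\qquad
x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)Tz_n.
\tag{4}
$$

When $\lambda_n=0$, the midpoint step is skipped. Since (3) involves only an upper limit, it allows $\lambda_n$ to be negligible outside an arbitrarily thin infinite set. This turns out to be too generous: the assertion of [11] fails on the real line (Remark 4.4). The following question remains.

**Question 1.1.** *Exactly how sparse, or how small, may the midpoint steps in (4) be?*

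The closest results known to us concern related schemes in which $T$ is relaxed at every iteration. With a fixed relaxation, (2) suffices for nonexpansive mappings and a constant anchor (Suzuki [14]), and for demiclosed quasi-nonexpansive mappings in Hilbert spaces (Maingé [8]). Recently, in Hilbert spaces, Sulaver [13, Theorem 4.1 and Proposition 5.5] allowed the relaxation $\lambda_n$ to vanish, provided that each set $\{n:\alpha_n\ge\varepsilon\lambda_n\}$ has finite total viscosity weight. She also showed that a positive limit of $\alpha_n/\lambda_n$ can destroy convergence. These conditions require relaxation at almost every iteration, as measured by the weights $\alpha_n$.

For demiclosed quasi-nonexpansive mappings, we show that the answer to Question 1.1 depends on the exact Lipschitz constant $L>1$. We introduce a condition $(C_L)$ and prove that it is sufficient in every Hadamard space. Our main construction shows that, for nonincreasing $\{\alpha_n\}$, it is necessary already in $\ell^2$. Its limiting form $(C_\infty)$ is necessary and sufficient without any continuity or monotonicity assumption.

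For $\alpha_n=1/(n+2)$, the least number of midpoint steps among the first $N$ iterations is then asymptotically

$$
2\log L\cdot\frac{N}{\log N}
$$

for the $L$-Lipschitz class, and asymptotically $N$ for the continuous class. By contrast, nonexpansive mappings with a constant anchor need no midpoint steps for these weights [12].

Section 2 collects the tools. Section 3 contains the convergence theorem and the two constructions. Section 4 derives the sharp counts and the correct replacement for (3).

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a Hadamard space $(X,d)$. We write $tx\oplus(1-t)y$ for the point of the segment from $x$ to $y$ at distance $(1-t)d(x,y)$ from $x$.

**Lemma 2.1.** [1, 3] *For $x,y,x',y',z\in X$ and $t\in[0,1]$,*

(i) $d(tx\oplus(1-t)y,\,tx'\oplus(1-t)y')\le td(x,x')+(1-t)d(y,y')$;

(ii) $d^2(tx\oplus(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y)$.

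**Lemma 2.2.** [1] *Let $\Phi:X\to[0,\infty)$ be continuous and satisfy (ii) in place of $d^2(\cdot,z)$. On each nonempty closed convex set $Y$, it has a unique minimizer $p$, and*

$$\Phi(y)\ge\Phi(p)+d^2(y,p),\qquad y\in Y.$$

For $\Phi=d^2(x,\cdot)$, the minimizer is the metric projection $P_Yx$. The mapping $P_Y$ is nonexpansive.

The *asymptotic center* of a bounded sequence $\{y_k\}$ is the minimizer of $\limsup_kd^2(y_k,\cdot)$. The sequence *$\Delta$-converges* to $y$ if every subsequence has asymptotic center $y$. In Hilbert spaces this is weak convergence.

We call $T:C\to C$ *admissible* if it has the following two properties.

- It is *quasi-nonexpansive*: its fixed point set $F(T)$ is nonempty, and $d(Tx,p)\le d(x,p)$ for $x\in C$ and $p\in F(T)$.
- It is *demiclosed*: if $\{y_k\}\subset C$ $\Delta$-converges to $y$ and $d(y_k,Ty_k)\to0$, then $Ty=y$.

Nonexpansive mappings with a fixed point are admissible [6]. Quasi-nonexpansiveness implies that $F(T)$ is closed and, by uniqueness of geodesics, convex. Hence every contraction $f:C\to C$ determines a unique point $q=P_{F(T)}f(q)$.

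Fix a free ultrafilter $\mathcal U$ on $\mathbb N=\{0,1,\dots\}$.

**Lemma 2.3.** *Let $T$ be admissible, and let $\{y_k\}\subset C$ be bounded with $d(y_k,Ty_k)\to0$. Then the minimizer $p$ of $\Phi=\lim_{\mathcal U}d^2(y_k,\cdot)$ over $X$ belongs to $F(T)$.*

*Proof.* The closed convex hull $Y$ of the sequence is separable. A diagonal argument gives a subsequence along which $d^2(y_k,\cdot)\to\Phi$ on $Y$. Since $P_Y$ does not increase the distance to any $y_k$, the point $p$ and the asymptotic centers of all subsequences lie in $Y$. So the chosen subsequence $\Delta$-converges to $p$. □

**Lemma 2.4.** [17] *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Theorem 2.5.** [7, 16] *An $L$-Lipschitz mapping from a subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space.*

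The method of prescribing an orbit and then applying Theorem 2.5 goes back to Genel and Lindenstrauss [4]. We need an extension that is also quasi-nonexpansive and has no approximate fixed points away from the prescribed set.

**Lemma 2.6.** *Let $H$ be a Hilbert space, $0\in E\subset H$ and $L>1$. Let $T:E\to H$ be $L$-Lipschitz with $\|Tx\|\le\|x\|$. Then $T$ has an $L$-Lipschitz extension to $H$ such that*

$$\|Tz\|^2\le\|z\|^2-(1-L^{-2})\operatorname{dist}^2(z,E),\qquad z\in H.$$

*Proof.* Put $c=1-L^{-2}$. For $z\in H$, let $\hat z=(cz,h_z)\in H\oplus\mathbb R$, where $h_z\ge0$ and

$$L^2h_z^2=c\big(\|z\|^2-\operatorname{dist}^2(z,E)\big).$$

The right side is nonnegative because $0\in E$. Expanding the square gives

$$
L^2\|(x,0)-\hat z\|^2=\|x\|^2+(L^2-1)\|x-z\|^2-c\operatorname{dist}^2(z,E).
\tag{5}
$$

For $x\in E$, this is at least $\|x\|^2\ge\|Tx\|^2$. Thus the assignments $(x,0)\mapsto Tx$ for $x\in E$, and $\hat z\mapsto0$ for $z\in H$, define an $L$-Lipschitz mapping. Extend it by Theorem 2.5 and restrict it to $H\times\{0\}$. Taking $x=z$ in (5) proves the claim. □

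We also need a polygonal curve on the unit sphere. It resembles the curve of Hundal [5], but has small turning angles.

Let $e_{-1},e_0,e_1,\dots$ be orthonormal and let $0<\omega<1/2$. Choose *corners* $0=c_0<c_1<\cdots$ with $\ell_k=c_{k+1}-c_k\in[1,3/2]$. Starting from $\Gamma(0)=e_{-1}$ and $v_0=e_0$, define

$$
\begin{aligned}
\Gamma(c_k+s)&=\cos s\,\Gamma(c_k)+\sin s\,v_k,\qquad 0\le s\le\ell_k,\\
\bar v_k&=-\sin\ell_k\,\Gamma(c_k)+\cos\ell_k\,v_k,\\
v_{k+1}&=\cos\omega\,\bar v_k+\sin\omega\,e_{k+1}.
\end{aligned}
$$

The curve has unit speed, and its restriction to $[0,p]$ depends only on the corners before $p$.

**Lemma 2.7.** *The curve $\Gamma(p)$ converges weakly to $0$ as $p\to\infty$, and*

$$
\|\Gamma(p)-\Gamma(p')\|\ge
\begin{cases}
|p-p'|\cos2\omega,&|p-p'|\le\omega,\\
\omega/4,&|p-p'|>\omega.
\end{cases}
$$

*Proof.* On an interval of length at most $\omega$, the tangent turns by at most $2\omega$. This gives the first bound.

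Now let $p'-p>\omega$. On a single arc the second bound is clear. On adjacent arcs, at distances $s,s'$ from their common corner,

$$\langle\Gamma(p),\Gamma(p')\rangle=\cos s\cos s'-\cos\omega\sin s\sin s'\le\cos(\omega/2),$$

so the distance is at least $2\sin(\omega/4)\ge\omega/4$.

In the remaining case, $p'=c_k+s$ with $k\ge2$ and $p\le c_{k-1}$. Then $\Gamma(p)$ is orthogonal to $e_k$ and $e_{k-1}$, whereas

$$\langle\Gamma(p'),e_k\rangle=\sin\omega\sin s,\qquad
\langle\Gamma(p'),e_{k-1}\rangle\ge\sin\omega\cos s\sin1.$$

The distance is therefore at least $\sin\omega\sin1\ge\omega/4$.

Finally, fix $i$, and let $X_k,Y_k,Z_k$ be the $e_i$-coordinates of $\Gamma(c_k),v_k,\bar v_k$. For large $k$,

$$Y_{k+1}=Z_k\cos\omega,\qquad X_{k+1}^2+Y_{k+1}^2=X_k^2+Y_k^2-Z_k^2\sin^2\omega.$$

Hence $Z_k\to0$ and $Y_k\to0$. Also $X_k\sin\ell_k=Y_k\cos\ell_k-Z_k\to0$. This proves weak convergence. □

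## 3. Main Results

We assume (2) and allow any $\lambda_n\in[0,1]$. Put

$$\sigma_n=\lambda_n(1-\lambda_n),\qquad \alpha(B)=\sum_{n\in B}\alpha_n\quad(B\subset\mathbb N).$$

Intervals of indices are understood as sets of integers. For $1<L<\infty$, let

$$m_n=L\big(1+(L-1)\lambda_n\big)\in[L,L^2].$$

Let $B$ be finite and nonempty. For $0\le k\le\max B+1$, define

$$\pi_k(B)=(m_km_{k+1}\cdots m_n)^{-1},\qquad n=\min\{i\in B:i\ge k-1\},$$

where an empty product equals $1$. The *capacities* of $B$ are

$$
\operatorname{cap}_L(B)=\sum_{k=0}^{\max B+1}\sigma_k\pi_k(B)^2,\qquad
\operatorname{cap}_\infty(B)=\sum_{n\in B}\sigma_{n+1}.
$$

The meaning is as follows. Apart from the viscosity term, step $k$ multiplies the residual $d(x_k,Tx_k)$ by at most $m_k$. It also lowers the squared distance to a fixed point by at least $\sigma_k$ times the squared residual. Thus the capacity measures the least loss compatible with a unit residual after every step in $B$.

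For $1<L\le\infty$, consider the following condition.

> $(C_L)$ If $B_j$ are finite nonempty sets with $\min B_j\to\infty$, $\alpha([\min B_j,\max B_j])\le1$ and $\sup_j\operatorname{cap}_L(B_j)<\infty$, then $\alpha(B_j)\to0$.

**Theorem 3.1.** *Let $1<L\le\infty$, and assume (2) and $(C_L)$. Let $T:C\to C$ be admissible and, if $L<\infty$, $L$-Lipschitz. For every contraction $f:C\to C$ and every $x_0\in C$, the sequence (4) converges strongly to $q=P_{F(T)}f(q)$.*

*Proof.* Write $F=F(T)$ and $r_n=d(x_n,Tx_n)$. Let $\theta<1$ be the contraction coefficient, and put $c=2(1-\theta)$.

**Step 1. Basic estimates.** By Lemma 2.1(i) and induction,

$$d(x_n,q)\le R:=\max\{d(x_0,q),\,d(f(q),q)/(1-\theta)\}.$$

All constants below are uniform over $p\in F$ with $d(p,q)\le2R$. Two applications of Lemma 2.1(ii) give

$$
d^2(x_{n+1},p)\le d^2(x_n,p)-\sigma_nr_n^2+O(\alpha_n).
\tag{6}
$$

We use the quasilinearized product [2]

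$$h_p(y)=\tfrac12\big(d^2(p,f(p))+d^2(p,y)-d^2(f(p),y)\big).$$

For $x'=\alpha_nf(p)\oplus(1-\alpha_n)Tz_n$, Lemma 2.1(ii) gives

$$d^2(x',p)\le\alpha_n^2d^2(f(p),p)+(1-\alpha_n)^2d^2(x_n,p)+2\alpha_n(1-\alpha_n)h_p(Tz_n).$$

Moreover, $d(x_{n+1},x')\le\theta\alpha_nd(x_n,p)$, $d(x',p)\le d(x_n,p)+O(\alpha_n)$ and $d(x_{n+1},Tz_n)=O(\alpha_n)$. Consequently,

$$
d^2(x_{n+1},p)\le(1-c\alpha_n)d^2(x_n,p)+2\alpha_nh_p(x_{n+1})+O(\alpha_n^2).
\tag{7}
$$

**Step 2. Large residuals carry little weight.** Let $I_j$ be intervals with $\min I_j\to\infty$ and $\alpha(I_j)\le1$. We claim that, for every $\delta>0$,

$$
\alpha(\{n\in I_j:r_{n+1}>\delta\})\to0.
\tag{8}
$$

Write $I=I_j$ and let $B$ be the set in (8), which we may assume nonempty. By $(C_L)$, it suffices to bound its capacity independently of $j$. Summing (6) gives

$$\sum_{k=\min I}^{\max I+1}\sigma_kr_k^2=O(1).$$

This settles the case $L=\infty$.

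Let $L<\infty$. We have

$$d(z_n,Tz_n)\le d(z_n,Tx_n)+Ld(x_n,z_n)=(1+(L-1)\lambda_n)r_n.$$

So, for some constant $M$,

$$r_{n+1}\le(1+L)d(x_{n+1},Tz_n)+Ld(z_n,Tz_n)\le m_nr_n+M\alpha_n.$$

For $\min I\le k\le\max B+1$, iterate this inequality up to the least $n\in B$ with $n\ge k-1$. We obtain

$$\delta\pi_k(B)\le r_k+Mb_k,\qquad b_k=\sum_{i\in I,\ i\ge k}\alpha_iL^{-(i-k+1)}.$$

Here $b_k\le1$ and $\sum_kb_k\le1/(L-1)$. For $k<\min I$, we have $\pi_k(B)\le L^{-(\min I-k)}$. These estimates bound $\operatorname{cap}_L(B)$, and (8) follows.

**Step 3. Compactness.** In a Hilbert space one could now use the weak continuity of $h_q$. In a Hadamard space we argue differently.

For a sequence of indices $\mathbf n=(n_j)$ tending to infinity, put $\Phi_{\mathbf n}=\lim_{\mathcal U}d^2(x_{n_j},\cdot)$. Its minimizers over $F$ and over $X$ lie within $2R$ of $q$. We show that

$$S:=\sup_{\mathbf n}\min_F\Phi_{\mathbf n}=0.$$

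Fix $\varepsilon\in(0,1)$ and choose $\mathbf N=(N_j)$ with $\min_F\Phi_{\mathbf N}\ge S-\varepsilon^2$. By (2), there are $M_j\to\infty$ such that the intervals $I_j=[M_j,N_j)$ satisfy $\alpha(I_j)\to\varepsilon$. Let $p$ minimize $\Phi_{\mathbf M}$ over $F$, so that $\Phi_{\mathbf M}(p)\le S$.

Choose $\delta_j\to0$ so slowly that (8) holds with $\delta_j$ in place of $\delta$. Among the $n\in I_j$ with $r_{n+1}\le\delta_j$, let $n_j$ maximize $h_p(x_{n+1})$. Iterating (7) over $I_j$ gives

$$
S-\varepsilon^2\le\Phi_{\mathbf N}(p)\le e^{-c\varepsilon}S+2\varepsilon\max\Big\{0,\lim_{\mathcal U}h_p(x_{n_j+1})\Big\}.
\tag{9}
$$

Let $\Psi=\lim_{\mathcal U}d^2(x_{n_j+1},\cdot)$. By Lemma 2.3, its minimizer $p'$ over $X$ belongs to $F$. Summing (6) over the two parts of $I_j$ gives

$$\Psi(p)\le\Phi_{\mathbf M}(p)+O(\varepsilon)\le S+O(\varepsilon),\qquad
\Psi(p')\ge\Phi_{\mathbf N}(p')-O(\varepsilon)\ge S-O(\varepsilon).$$

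By Lemma 2.2,

$$d^2(p,p')\le\Psi(p)-\Psi(p')=O(\varepsilon),\qquad \Psi(f(p))\ge\Psi(p')+d^2(p',f(p)).$$

Therefore

$$2\lim_{\mathcal U}h_p(x_{n_j+1})\le d^2(p,f(p))-d^2(p',f(p))+\Psi(p)-\Psi(p')=O(\sqrt\varepsilon).$$

Now (9) gives $(1-e^{-c\varepsilon})S=O(\varepsilon^{3/2})$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields $S=0$.

**Step 4. Conclusion.** Since $S=0$, every subsequence of $\{x_n\}$ has a strong cluster point in $F$. By Lemma 2.2, $h_q\le0$ on $F$. Thus $\limsup h_q(x_n)\le0$. Apply Lemma 2.4 to (7) with $p=q$. □

The next theorem shows that $(C_L)$ cannot be weakened. The example has the same Lipschitz bound $L$.

**Theorem 3.2.** *Let $1<L<\infty$, and let $\{\alpha_n\}$ be nonincreasing and satisfy (2). If $(C_L)$ fails, there are an admissible $L$-Lipschitz mapping $T:\ell^2\to\ell^2$ with $F(T)=\{0\}$, a constant mapping $f$, and a starting point for which (4) does not converge to $0$.*

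*Proof.* Let $u,e_{-1},e_0,\dots$ be an orthonormal basis. Put $f\equiv u$, and let $Q$ be the orthogonal projection onto $u^\perp$.

The direction of $Qx_n$ will travel along the curve $\Gamma$ of Lemma 2.7. At the steps in a set $B$, the mapping tilts the iterate towards $u$, so that the viscosity term increases its norm. Elsewhere the iterate moves slowly, so that averaging costs little. In Steps 1–5, $B$ is any infinite subset of $\mathbb N$ containing $0$.

**Step 1. Constants and step lengths.** Choose $\omega\in(0,1/2)$ and an integer $K\ge1$ with

$$L_0:=\frac{1+1/K}{\cos2\omega}<L.$$

Put $\eta=2\delta^2$, where $0<\delta\le\omega/2$ is so small that

$$
1+\frac{8\delta}{\omega}\le L_0,\qquad
\max\Big\{L_0+\frac{8\eta}{\delta},\,(1+\eta)L_0\Big\}\le L,\qquad
2\delta(K+1)+\frac{4\delta}{L-1}\le\frac12,
\tag{10}
$$

and $t/(1+(L-1)t)\le\sin t$ for $0\le t\le\delta$. Since $\eta\le1/8$, we also have $(1+\eta)\cos\eta\ge1+\eta/2$.

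Call the indices in $A=B\cup(B+1)$ *active*, and let

$$D=\{n:[n,n+K]\cap A\ne\emptyset\}.$$

Let $n^+$ be the least element of $D$ with $n^+\ge n$. Define

$$
w_n=(m_n\cdots m_{n^+-1})^{-1},\qquad
\rho_n=\frac{\delta w_n}{1-\delta+\delta w_n},\qquad
\rho_n'=\max\{\rho_n,\rho_{n+1}/L\}.
$$

Then $0<\rho_n\le\rho_n'\le\delta$ and $\rho_n\le2\delta w_n$. For $n\in D$, we have $w_n=1$ and $\rho_n=\rho_n'=\delta$. Since $w_{n+1}\le m_nw_n$,

$$
\rho_{n+1}\le\frac{m_n\rho_n}{1+(m_n-1)\rho_n}\le m_n\sin\rho_n.
\tag{11}
$$

**Step 2. The orbit.** We construct the orbit and $\Gamma$ together, starting from $x_0=\Gamma(0)$. Each orbit point $y\in\{x_n,z_n\}$ has a *position* $p$, for which $Qy$ is a positive multiple of $\Gamma(p)$. Denote the positions of $x_n$ and $z_n$ by $p_n$ and $p_n'$. We put a corner at $p_n$ whenever $n$ is active and $p_n$ exceeds the preceding corner by at least $1$.

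Let

$$\nu(y)=\min\{\|y\|,(1+\eta)\|Qy\|\}.$$

For $(y,p,\rho)=(x_n,p_n,\rho_n)$, and then for $(y,p,\rho)=(z_n,p_n',\rho_n')$, prescribe

$$
Ty=
\begin{cases}
\|Qy\|\,\Gamma(p+\rho),&n\notin A,\\
\nu(y)\,\Gamma(p+\rho),&n\in A\setminus B,\\
\nu(y)\big(\cos\eta\,\Gamma(p+\rho)+\sin\eta\,u\big),&n\in B.
\end{cases}
\tag{12}
$$

The points $z_n$ and $x_{n+1}$ are given by (4). The vectors $Qx_n$ and $QTx_n$ point to the same great circle arc. Hence $z_n$ has a position $p_n'\in[p_n,p_n+\rho_n]$, and $p_{n+1}=p_n'+\rho_n'\ge p_n+\rho_n$. All the points and their images have nonnegative $u$-coordinates, and $\|Ty\|\le\|y\|$.

For $n\notin D$, both $\rho_n$ and $\rho_n'$ are at most $2\delta L^{-(n^+-n)}$. Thus, between consecutive active indices, $p_n$ increases by at most

$$2\delta(K+1)+4\delta/(L-1)\le1/2.$$

Each active step increases $p_n$ by at least $\delta$. So $p_n\to\infty$, the gaps between corners lie in $[1,3/2]$, and Lemma 2.7 applies.

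**Step 3. The Lipschitz estimate.** Along the list $x_0,z_0,x_1,z_1,\dots$, the image position $p+\rho$ is nondecreasing, and each of its increments is at most $L$ times the increment of $p$.

Indeed, from $z_n$ to $x_{n+1}$ these two increments are $\rho_{n+1}$ and $\rho_n'$, and $\rho_{n+1}\le L\rho_n'$. From $x_n$ to $z_n$ they are equal if $n\in D$. If $n\notin D$, then $\|Qx_n\|=\|QTx_n\|$, so

$$p_n'-p_n\ge\sin(p_n'-p_n)\ge\lambda_n\sin\rho_n.$$

Together with (11), this gives $0\le\rho_n'-\rho_n\le(L-1)(p_n'-p_n)$, as required.

Now take points $y,\tilde y$ of the list, in this order, belonging to steps $n\le\tilde n$. Let $p,\rho$ and $\tilde p,\tilde\rho$ be their data in (12). Put $b=\|Qy\|$, $\tilde b=\|Q\tilde y\|$ and

$$\chi=\|\Gamma(p)-\Gamma(\tilde p)\|,\qquad \chi^+=\|\Gamma(p+\rho)-\Gamma(\tilde p+\tilde\rho)\|.$$

Write $T_0y=b\,\Gamma(p+\rho)$, and similarly for $\tilde y$. For unit vectors $\xi,\tilde\xi$,

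$$
\|b\xi-\tilde b\tilde\xi\|^2=(b-\tilde b)^2+b\tilde b\|\xi-\tilde\xi\|^2\ge\tfrac14(b+\tilde b)^2\|\xi-\tilde\xi\|^2.
\tag{13}
$$

In particular, if $\chi^+\le\kappa\chi$ with $\kappa\ge1$, then $\|T_0y-T_0\tilde y\|\le\kappa\|y-\tilde y\|$.

*Case 1: $[n,\tilde n]$ contains no active index.* Both positions and both image positions lie on one arc. The bound on the increments and the concavity of the sine give $\chi^+\le L\chi$. Since $T=T_0$ at both points, $\|Ty-T\tilde y\|\le L\|y-\tilde y\|$.

*Case 2: $[n,\tilde n]$ contains an active index.* If $n\in D$, then $\rho=\delta\ge\tilde\rho$. If $n\notin D$, the $K$ steps preceding the first such active index lie in $D$ and come after $n$, so $\tilde p-p\ge K\delta$. In either situation,

$$0\le(\tilde p+\tilde\rho)-(p+\rho)\le(1+1/K)(\tilde p-p).$$

For $\tilde p-p\le\omega$, Lemma 2.7 now gives $\chi^+\le L_0\chi$. For $\tilde p-p>\omega$, the same bound follows from $\chi^+\le\chi+2\delta$, $\chi\ge\omega/4$ and (10). This suffices when neither $n$ nor $\tilde n$ is active.

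Suppose that $n<\tilde n$ and one of them is active. Then $n\in D$ or $\tilde n-1\in D$, so $\tilde p-p\ge\delta$. Lemma 2.7 gives $\chi\ge\delta/2$, and (13) gives $\|y-\tilde y\|\ge\delta(b+\tilde b)/4$. By (12), $\|Ty-T_0y\|\le2\eta b$, and likewise for $\tilde y$. Hence

$$\|Ty-T\tilde y\|\le(L_0+8\eta/\delta)\|y-\tilde y\|\le L\|y-\tilde y\|.$$

Finally, suppose that $n=\tilde n$ is active. The function $\nu$ is $(1+\eta)$-Lipschitz in the pair $(\|Qy\|,\langle y,u\rangle)$. The directions of $Ty$ and $T\tilde y$ are at distance at most $\chi^+$. By (13),

$$\|Ty-T\tilde y\|^2\le(1+\eta)^2\big((b-\tilde b)^2+\langle y-\tilde y,u\rangle^2+L_0^2b\tilde b\chi^2\big)\le L^2\|y-\tilde y\|^2.$$

These estimates also show that (12) is consistent when two listed points coincide.

**Step 4. Extension and admissibility.** Let $E$ consist of $0$ and all the points $x_n,z_n$. Put $T0=0$, and extend $T$ by Lemma 2.6.

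Suppose that $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$. We show that $y=0$. Lemma 2.6 gives $\operatorname{dist}(y_k,E)\to0$. Since $T$ is Lipschitz, we may assume that $y_k\in E$. We may also assume that $y_k\ne0$ for all $k$.

Every orbit point satisfies

$$\|y_k-Ty_k\|\ge\|Qy_k\|\sin\rho>0,$$

with its own value of $\rho$. So the steps to which the $y_k$ belong tend to infinity, and $Qy=0$ by Lemma 2.7. Along inactive steps, $\langle Ty_k,u\rangle=0$. Along active steps, $\rho=\delta$, so $\|Ty_k\|\le(1+\eta)\|Qy_k\|\to0$. In both cases $\langle y,u\rangle=0$, and hence $y=0$.

Taking constant sequences shows that $F(T)=\{0\}$. Thus $T$ is admissible.

**Step 5. Losses and gains.** Put $s_n=\|Tx_n\|\le\|x_n\|$ and $t_n=(1-\alpha_n)\|Tz_n\|$. We claim that

$$
t_n\ge(1-\alpha_n)(1-3\eta\sigma_nw_n^2)^{1/2}s_n,
\tag{14}
$$

$$
s_{n+1}\ge t_n+\frac\eta2\min\{\alpha_n,t_n\}\,\mathbf 1_B(n).
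\tag{15}
$$

For inactive $n$, we have $\|Tz_n\|^2=\|Qz_n\|^2\ge(1-\sigma_n\rho_n^2)s_n^2$ and $\rho_n^2\le2\eta w_n^2$. This gives (14).

For active $n$, we have $w_n=1$, $\|Qx_n\|\ge s_n/(1+\eta)$ and $\|QTx_n\|\ge s_n\cos\eta\ge s_n/(1+\eta)$. Hence

$$\langle x_n,Tx_n\rangle\ge\langle Qx_n,QTx_n\rangle\ge\frac{\cos\eta\cos\delta}{1+\eta}s_n^2\ge\Big(1-\frac{3\eta}2\Big)s_n^2.$$

Expanding the squares of $z_n$ and $Qz_n$ gives

$$\|z_n\|^2\ge(1-3\eta\sigma_n)s_n^2,\qquad (1+\eta)^2\|Qz_n\|^2\ge(1-\delta^2\sigma_n)s_n^2.$$

Since $\|Tz_n\|=\nu(z_n)$, (14) follows again.

If $n\notin B$, then $s_{n+1}\ge\|Qx_{n+1}\|=t_n$. If $n\in B$, then $n+1$ is active, so $s_{n+1}=\nu(x_{n+1})$. In this case

$$\|x_{n+1}\|\ge t_n+\alpha_n\sin\eta,\qquad (1+\eta)\|Qx_{n+1}\|=(1+\eta)t_n\cos\eta\ge(1+\eta/2)t_n.$$

This proves (15).

We record two consequences, whose constants do not depend on $B$. First,

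$$
s_n\ge2^{-n}\prod_{k<n}(1-\alpha_k).
\tag{16}
$$

Second, $\sqrt{1-3\eta/4}>1-2\eta/5$. So there is $n_0$ such that $\alpha_n\le1/2$ and $t_n\ge(1-2\eta/5)s_n$ for $n\ge n_0$. Put $\vartheta=(1-2\eta/5)(1+\eta/2)>1$. By (15) and the monotonicity of $\{\alpha_n\}$,

$$
\frac{s_{n+1}}{\alpha_{n+1}}\ge\min\Big\{\vartheta\frac{s_n}{\alpha_n},1\Big\},\qquad n\in B,\ n\ge n_0.
\tag{17}
$$

**Step 6. The choice of $B$.** Since $(C_L)$ fails, there are $\varepsilon>0$ and sets $B_j$ of uniformly bounded capacity such that

$$\alpha(B_j)\ge\varepsilon,\qquad \alpha(I_j)\le1,\qquad n_0<i_j\to\infty,$$

where $I_j=[i_j,i_j']=[\min B_j,\max B_j]$. Pass to a subsequence with disjoint intervals. Let $B$ agree with $B_j$ on $I_j$ and contain every index outside these intervals. By (16) and (17), if the subsequence is sparse enough, then $s_{i_j}\ge\alpha_{i_j}$ for all its terms after the first.

For $k\in I_j$, let $n$ be the least element of $B_j$ with $n\ge k-1$. We claim that $n\le k^++K$. By the definition of $D$, there is $n'\in B\cap[k^+-1,k^++K]$. If $n'\ge i_j$, then $n\le n'$. Otherwise $k=i_j=n$. This proves the claim, and so

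$$w_k\le L^{2(K+1)}\pi_k(B_j),\qquad k\in I_j.$$

Thus $\sum_{k\in I_j}\sigma_kw_k^2$ is bounded independently of $j$. The product over $I_j$ of the factors in (14) is therefore at least some $c_1\in(0,1)$ independent of $j$. It follows that $t_n\ge c_1s_{i_j}\ge c_1\alpha_n$ for $n\in I_j$. Iterating (14) and (15), we obtain

$$\|x_{i_j'+1}\|\ge s_{i_j'+1}\ge\frac\eta2c_1^2\,\alpha(B_j)\ge\frac\eta2c_1^2\varepsilon.$$

Hence $x_n\not\to0$. □

**Theorem 3.3.** *Assume (2). If $(C_\infty)$ fails, there are a continuous admissible mapping $T:\ell^2\to\ell^2$ with $F(T)=\{0\}$, a constant mapping $f$, and a starting point for which (4) does not converge to $0$.*

*Proof.* Choose sets $B_j$ violating $(C_\infty)$, with $\alpha(B_j)\ge\varepsilon>0$, such that the intervals $I_j=[\min B_j,\max B_j]$ are disjoint and nonadjacent. Put $B=\bigcup_jB_j$.

Let $\{u\}\cup\{e_n,e_n':n\ge0\}$ be an orthonormal basis, and let $Q$ be the projection onto $u^\perp$. Put $f\equiv u$, $x_0=e_0$, and

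$$
\xi_n=\begin{cases}(u+e_{n+1})/\sqrt2,&n\in B,\\ e_{n+1},&n\notin B,\end{cases}
\qquad
\phi_n=\begin{cases}\pi/2,&n-1\in B,\\ 2^{-n},&n-1\notin B.\end{cases}
$$

Define the orbit (4) by prescribing

$$Tx_n=\cos\phi_n\,x_n+\sin\phi_n\,\|x_n\|e_n',\qquad Tz_n=\|z_n\|\xi_n.$$

If $\lambda_n=0$, then $z_n=x_n$ and only the second formula is used. We have

$$\|x_{n+1}\|\ge\langle x_{n+1},\xi_n\rangle=(1-\alpha_n)\big(1-4\sigma_n\sin^2(\phi_n/2)\big)^{1/2}\|x_n\|+\frac{\alpha_n}{\sqrt2}\mathbf 1_B(n).$$

The terms $4\sigma_n\sin^2(\phi_n/2)$ are at most $1/2$, and their sum over $I_j$ is at most $2\operatorname{cap}_\infty(B_j)+1$. Iterating over $I_j$ gives $\limsup\|x_n\|>0$.

It remains to extend $T$. The points $x_n,z_n$ are nonzero and distinct, except that $z_n=x_n$ when $\lambda_n=0$. None is fixed. For $y\in\{x_n,z_n\}$ and $n\ge1$,

$$Qy\in\operatorname{span}\{e_n,e_n'\},\qquad 0\le\langle y,u\rangle\le\alpha_{n-1}+\|Qy\|.$$

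So their only possible strong accumulation point is $0$. Surround them by disjoint closed balls, with radii $r_y\le\min\{\|y\|/2,2^{-n}\}$. On the ball about $y$, put

$$Tx=(1-\|x-y\|/r_y)\,Ty,$$

and put $Tx=0$ outside the balls. Since $\|Ty\|=\|y\|$, on each ball we have

$$
\|x\|-\|Tx\|\ge\tfrac12\|Tx-Ty\|\ge\|x-y\|.
\tag{18}
$$

Thus $\|Tx\|\le\|x\|$ everywhere. The balls are locally finite away from $0$, so $T$ is continuous.

Suppose that $y_k\rightharpoonup y\ne0$ and $y_k-Ty_k\to0$. The norms $\|y_k\|$ are eventually bounded away from zero, so the $y_k$ eventually lie in the balls. By (18), we may replace them by the centers. Their steps tend to infinity, since no center is fixed.

The points $z_n$, and the points $x_n$ with $n-1\in B$, are moved by at least $1/\sqrt2$ times their norm. So eventually $y_k$ is a point $x_n$ with $n-1\notin B$. Such a point equals $\alpha_{n-1}u$ plus a multiple of $e_n$. Hence $y_k\rightharpoonup0$, a contradiction. Therefore $F(T)=\{0\}$ and $T$ is admissible. □

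The three theorems give the following characterization.

**Corollary 3.4.** *Assume (2).*

(a) *Let $1<L<\infty$ and let $\{\alpha_n\}$ be nonincreasing. The method (4) converges to $q$ for all Hadamard spaces, admissible $L$-Lipschitz mappings, contractions and starting points if and only if $(C_L)$ holds.*

(b) *Without monotonicity of $\{\alpha_n\}$, the corresponding statement for all admissible mappings, or for all continuous admissible mappings, holds if and only if $(C_\infty)$ holds.*

*Both criteria are unchanged if one considers only $\ell^2$ and constant $f$.*

## 4. Applications

We say that the method *converges on* a class of mappings if (4) converges strongly to $q$ for every member of the class, in every Hadamard space, and for all $f$ and $x_0$.

We first count the midpoint steps. The lower bound counts only the indices with $\lambda_n>\alpha_n$, so it is meaningful even when every $\lambda_n$ is positive.

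**Corollary 4.1.** *Let $\alpha_n=1/(n+2)$ and $1<L<\infty$.*

(a) *If the method converges on the admissible $L$-Lipschitz mappings, then*

$$\liminf_{N\to\infty}\frac{\log N}{N}\,\#\{n<N:\lambda_n>\alpha_n\}\ge2\log L.$$

(b) *Let $n_1<n_2<\cdots$ satisfy*

$$\limsup_{k\to\infty}\frac{n_{k+1}-n_k}{\log n_k}\le\frac1{2\log L}.$$

*If $\lambda_{n_k}=1/2$, and $0\le\lambda_n\le\alpha_n$ at all other indices, then the method converges on this class.*

*Proof.* (a) Put $S=\{n:\lambda_n>\alpha_n\}$ and $t=\lceil\log N/(2\log L)\rceil$. Let

$$B_N=\{n\in[N,2N):S\cap[n-t,n+1]=\emptyset\}.$$

Suppose that $B_N\ne\emptyset$. For $k\in S$ with $k\le\max B_N+1$, we have $\pi_k(B_N)^2\le L^{-2t}\le1/N$. These indices contribute at most $3$ to the capacity. The indices $k\notin S$ with $N\le k\le2N$ contribute at most $\alpha([N,2N])\le1$. The indices $k<N$ contribute at most $1/(L^2-1)$.

By Corollary 3.4, $\alpha(B_N)\to0$, so $\#B_N=o(N)$. Each element of $S$ excludes at most $t+2$ indices from $B_N$. Hence

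$$(t+2)\big(\#(S\cap[N,2N))+t+1\big)\ge N-o(N).$$

Thus $\#(S\cap[N,2N))\ge(2\log L-o(1))N/\log N$. Summing over dyadic intervals proves (a).

(b) We verify $(C_L)$. Let $B_j$ be as in that condition, and fix $\varepsilon\in(0,1)$. Put $G_k=[n_k,n_{k+1})$ and $g_k=n_{k+1}-n_k$. Then $\alpha(G_k)=n_k^{-1+o(1)}$.

Call $n\in G_k$ *early* if $n-n_k\le(1-\varepsilon)g_k$. For an early index $n$,

$$m_{n_k}\cdots m_n\le L^{2+(1-\varepsilon)g_k}e^{(L-1)\alpha(G_k)}\le n_k^{(1-\varepsilon)/2+o(1)}.$$

So, if $B_j$ contains an early index of $G_k$,

$$\alpha(G_k)\le n_k^{-\varepsilon+o(1)}\,\sigma_{n_k}\pi_{n_k}(B_j)^2.$$

Since the capacities are bounded, the total weight of these blocks tends to zero.

The indices of $G_k$ that are not early have weight at most $\varepsilon\alpha(G_k)$. The blocks meeting $B_j$ have total weight at most $1+o(1)$. Therefore $\limsup_j\alpha(B_j)\le\varepsilon$, and Theorem 3.1 applies. □

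For example, take $n_1=2$ and $n_{k+1}=n_k+\lceil\log n_k/(2\log L)\rceil$. This schedule attains equality in (a). It converges on the admissible $L$-Lipschitz mappings, but on no admissible class with a larger Lipschitz bound.

The next corollary answers the problem posed in [11] for demiclosed mappings.

**Corollary 4.2.** *Assume (2). The method converges on all admissible mappings if and only if*

$$\alpha(\{n\in I_j:\sigma_{n+1}\le M\alpha_n\})\to0$$

*for every $M>0$ and all intervals $I_j$ with $\min I_j\to\infty$ and $\alpha(I_j)\le1$.*

*For $\alpha_n=1/(n+2)$, it is necessary that $\{n:\lambda_n>\alpha_n\}$ have density one, even for continuous admissible mappings. It is sufficient that $\lambda_n=1/2$ on a set of density one.*

*Proof.* The displayed sets have $\operatorname{cap}_\infty\le M$. Conversely, for every finite nonempty $B$,

$$\alpha(B)\le\alpha(\{n\in B:\sigma_{n+1}\le M\alpha_n\})+\operatorname{cap}_\infty(B)/M.$$

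So the stated condition is equivalent to $(C_\infty)$. For $\alpha_n=1/(n+2)$, a set has density zero exactly when its weight in all such intervals tends to zero. Now apply Corollary 3.4(b). □

Finally, we determine what must replace (3) when nothing beyond (2) is known about the viscosity weights.

**Corollary 4.3.** *Fix $\{\lambda_n\}\subset[0,1]$.*

(a) *The method converges on the nonexpansive mappings with a fixed point, for every $\{\alpha_n\}$ satisfying (2), if and only if*

$$
\liminf_{n\to\infty}(\sigma_n+\cdots+\sigma_{n+K})>0\quad\text{for some }K\ge0.
\tag{19}
$$

*The same holds for the class of all admissible Lipschitz mappings.*

(b) *The method converges on all admissible mappings, for every $\{\alpha_n\}$ satisfying (2), if and only if $\liminf\sigma_n>0$.*

*Proof.* (a) Let $1<L<\infty$. For $n\in B$ and $n-K\le k\le n$, we have $\pi_k(B)\ge L^{-2(K+1)}$. Under (19), sets of bounded capacity with large minimum therefore have bounded cardinality. Since $\alpha_n\to0$, $(C_L)$ holds.

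If (19) fails, there are disjoint intervals $I_j$ with $\#I_j=2j$ and $\sum_{n\in I_j}\sigma_n\le1/8$. Take $C=\mathbb R$, $Tx=-x$ and $f\equiv1$. Then

$$x_{n+1}=\alpha_n+(1-\alpha_n)(2\lambda_n-1)x_n.$$

Since $(2\lambda_n-1)^2=1-4\sigma_n$, we have $\prod_{n\in I_j}|2\lambda_n-1|\ge1/2$.

Choose $j$ indices $n\in I_j$ for which the products $\prod_{k\in I_j,\,k>n}(2\lambda_k-1)$ have the same sign. Put $\alpha_n=1/(2j)$ at these indices, and $\alpha_n=2^{-n-1}$ at all unchosen indices. Then (2) holds, and $\prod_{n\in I_j}(1-\alpha_n)\ge1/2-o(1)$. Solving the recurrence over $I_j$ gives

$$|x_{\max I_j+1}|+|x_{\min I_j}|\ge\tfrac18-o(1).$$

So $\{x_n\}$ does not converge to the unique fixed point $0$.

(b) If $\liminf\sigma_n>0$, Corollary 4.2 applies. Otherwise, choose $n_1<n_2<\cdots$ with $\sigma_{n_k+1}\le1/(k+1)$. Put $\alpha_{n_k}=1/(k+1)$, and $\alpha_n=2^{-n-1}$ elsewhere. For large $j$, the sets $\{n_k:j\le k<2j\}$ violate $(C_\infty)$. □

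**Remark 4.4.** Take $\gamma_n=1/4$. Let $\beta_n=1/3$ when $n$ is a square, and $\beta_n=1-2^{-n-1}$ otherwise. Then (3) holds but (19) fails. Hence [11, Theorem 3.1] is false as stated. Its proof infers $d(x_n,Tx_n)\to0$ from a condition that controls only a subsequence.

The statement becomes correct with $\liminf$ in (3), because $\gamma_n(1-\gamma_n)(1-\beta_n)\le\sigma_n$. For Halpern's iteration, where $\lambda_n\equiv0$, the need for a condition beyond (2) is already known; see Suzuki [15].

## 5. Conclusions

For demiclosed quasi-nonexpansive mappings, the amount of midpoint averaging needed in (4) is measured by a capacity that depends on the Lipschitz constant. With the weights $1/(n+2)$, the sharp number of midpoint steps is asymptotically $2N\log L/\log N$ for the $L$-Lipschitz class with $L>1$. It is asymptotically $N$ for the continuous class and for the class with no continuity assumption. The convergence theorem holds in all Hadamard spaces, and the matching examples lie in $\ell^2$.

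For finite $L$, we have proved the necessity of $(C_L)$ only for nonincreasing viscosity weights. We do not know whether this restriction can be removed.
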